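# All-or-Nothing Learning of Linear Thresholds from Label Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from label proportions (LLP), a classifier must be recovered from *bags* of feature-vectors, given only the fraction of positive labels in each bag. Brahmbhatt, Saket and Raghuveer showed that linear threshold functions (LTFs) over Gaussians in $\mathbb R^d$ can be learnt from random bags with a common size $q$ and a common label proportion. Their general bound on the number of bags grows polynomially with $q$ and with the inverse error.

We ask how many bags are actually needed when the bags are large, and show that the answer is exactly $2d-1$ for every label proportion. With $2d-1$ bags, every consistent LTF has vanishing error as $q\to\infty$, up to complementation for balanced bags. With $2d-2$ bags, no learner has vanishing error, and none improves on a constant classifier by more than $O(d^{-1/4})$. Thus a single bag separates learning everything from learning almost nothing. The transition occurs at $(2\pm\eta)d+O(1)$ bags already for bag sizes independent of $d$. Our analysis also gives a ham sandwich theorem for random point sets: one hyperplane bisects $2d-2$ large Gaussian samples with probability $1-o_d(1)$, whereas for $2d-1$ samples this probability tends to zero.

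## 1 Introduction

A linear threshold function (LTF) is the indicator of a halfspace $\{x: r\cdot x+c>0\}$ in $\mathbb R^d$. In the LLP model of [3], a learner receives independent bags, each containing $k$ random positive and $q-k$ random negative examples of an unknown LTF. It is not told which examples are positive. For Gaussian feature-vectors, [3] gave an efficient learner with error $\varepsilon$ and confidence $1-\delta$ that uses
$$O\big(d\,q^8\varepsilon^{-4}\log(d/\delta)\big)$$
bags, up to factors depending on the Gaussian and the offset.

That learner estimates its covariance matrices from one or two points per bag. A whole bag imposes an exact constraint on the target, and this constraint becomes more selective as the bag grows. It is therefore natural to hold the number of bags fixed and let their size increase.

> *What is the smallest number of large bags that determines an LTF?*

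Counting parameters suggests about $d$ bags. So does the ham sandwich theorem, by which any $d$ point sets have a common bisecting hyperplane. The correct answer is about twice as large.

**The bag threshold** (Informal). Over Gaussian distributions, $2d-1$ large bags determine the target LTF to arbitrary accuracy. In high dimension, $2d-2$ bags of arbitrarily large size need not allow even a nontrivial prediction.

### 1.1 Related Work

Finding an LTF that satisfies many worst-case bags is NP-hard [15, 16], which motivated the distributional model of [3]. For bags of iid examples from a realizable distribution, [8] showed that $O((V\log q\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ bags suffice for VC dimension $V$ and $\varepsilon<1/(4q)$. Nearly optimal bounds for the square loss were given in [4]. These upper bounds all diverge as the error tends to zero. We are not aware of earlier work identifying an exact number of bags or an all-or-nothing transition in LLP.

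All-or-nothing transitions are known for sparse regression [13], and for group testing and sparse perceptrons [10]. There the transition is located to within a factor $1\pm o(1)$. Here the target is a dense, continuous vector, and the transition is located to a single sample.

The ham sandwich theorem [18] is optimal for worst-case point sets. For random point sets, the expected number of halving hyperplanes of one sample was studied in [2]. Theorem 3 below concerns common halving hyperplanes of many samples.

Our proofs borrow several methods.

- To show that a Gaussian field misses a point in its critical dimension, we use the covering and conditioning strategy of Talagrand [19], developed further in [5, 7]. We give a self-contained version suited to halfspaces.
- Accounting for the variance of a solution count by a simpler statistic is the idea of small subgraph conditioning [14], which was applied to perceptrons in [1].
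- Our simpler statistic is a spiked Wishart likelihood ratio, whose second moment appears in [11]. We bound its lower tail by a convexity argument of Talagrand [20].

### 1.2 Problem Definition

Fix $d\ge2$ and a rational label proportion $p\in(0,1)$. The bag size $q$ ranges over the integers for which $k=pq$ is an integer. We identify $\{0,1\}$-valued functions with sets.

**Definition (Bag oracle [3]).** Let $\mathcal D$ be a distribution and $f$ an LTF with $0<\mathcal D(f)<1$. A bag from $\mathsf{Ex}(f,\mathcal D,q,k)$ consists of $k$ samples from $\mathcal D(\cdot\mid f=1)$ and $q-k$ samples from $\mathcal D(\cdot\mid f=0)$. The samples are independent and are listed in uniformly random order.

An LTF *satisfies* a bag if it contains exactly $k$ of its points. It is *consistent* if it satisfies all the given bags. When $p=1/2$, the targets $f$ and $1-f$ generate the same bags. We therefore measure error by the pseudometric
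$$\operatorname{dist}(h,f)=\begin{cases}\mathcal D(h\ne f),&p\neq1/2,\\ \min\{\mathcal D(h\ne f),\,\mathcal D(h=f)\},&p=1/2.\end{cases}$$

**Definition (Regular distribution).** A distribution $\mathcal D$ is *regular* if hyperplanes have measure zero and, in some affine coordinates, there is a constant $A$ such that
$$\mathcal D\big(\{u\cdot x>\theta\}\,\triangle\,\{v\cdot x>\theta\}\big)\le A|u-v|$$
for all unit vectors $u,v$ and all $\theta\in\mathbb R$.

By Lemma 2.1(ii), every nondegenerate Gaussian is regular. So is every distribution dominated by a multiple of one, including every bounded density with bounded support.

### 1.3 Our results

The positive constants $C,c$ may change from line to line. They are absolute unless a subscript or the text says otherwise.

**Theorem 1 (All).** Let $\mathcal D$ be regular, let $m\ge2d-1$, and let $\varepsilon,\tau>0$. Draw $m$ bags from $\mathsf{Ex}(f,\mathcal D,q,k)$. Then, uniformly over LTFs $f$ with $\tau\le\mathcal D(f)\le1-\tau$,
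$$\lim_{q\to\infty}\Pr\big[\text{some consistent LTF }h\text{ has }\operatorname{dist}(h,f)>\varepsilon\big]=0.$$

The learner needs no knowledge of $\mathcal D$. By affine invariance, the convergence is also uniform over all nondegenerate Gaussians.

**Theorem 2 (Nothing).** Let $\mathcal D=N(0,I)$ and $m\le2d-2$. For each $q$ there is a distribution on LTFs $f$, with $\mathcal D(f)\to p$ in probability, such that the output $h$ of every learner given $m$ bags satisfies:

1. $\limsup_{q\to\infty}\Pr[\operatorname{dist}(h,f)\le\varepsilon]\le C_p\,\varepsilon^{1/4}$ for every $\varepsilon>0$;
2. $\liminf_{q\to\infty}\mathbb E[\operatorname{dist}(h,f)]\ge\min\{p,1-p\}-Cd^{-1/4}$.

The learner may be randomized, improper and computationally unbounded.

Part 1 shows that $2d-1$ is optimal in every dimension. In part 2, $\min\{p,1-p\}$ is the limiting error of the better constant classifier. The next theorem has no target LTF.

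**Theorem 3 (Random ham sandwich cuts).** Take $m$ independent samples of $q$ points each from $N(0,I_d)$. Let $P_q$ be the probability that some halfspace contains exactly $pq$ points of every sample.

1. If $m\ge2d-1$, then $P_q\to0$ as $q\to\infty$.
2. If $m\le2d-2$, then $\liminf_{q\to\infty}P_q\ge\max\{c,\ 1-C_p\,d^{-1/34}\}$.

In these theorems $q$ tends to infinity with $d$ fixed. If a slightly wider window is allowed, the bag size need not depend on $d$.

**Theorem 4.** For all $\eta,\varepsilon\in(0,1)$ there is $q_0=q_0(p,\eta,\varepsilon)$ such that the following hold for every $q\ge q_0$ and every $d\ge2$.

1. Let $m\le(2-\eta)d-3$, let $\mathcal D=N(0,I)$, and let $f$ be a uniformly oriented halfspace of measure $p$. Then every learner has $\mathbb E[\operatorname{dist}(h,f)]\ge\min\{p,1-p\}-Cd^{-1/4}$.
2. Let $m\ge(2+\eta)d+4$. Then for every $\mathcal D$ and $f$, with probability at least $1-\varepsilon$, every consistent LTF $h$ has $\operatorname{dist}(h,f)\le\varepsilon$.

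These results are information-theoretic. Exhaustive search finds a consistent LTF in time $(mq)^{O(d)}$, which is polynomial only for fixed $d$.

### 1.4 Our Techniques

**Theorem 1.** For each normal direction, one bag fixes the offset of a consistent LTF. The remaining constraints say that $m-1$ differences of bag counts vanish. After scaling, these differences converge to a Gaussian field from $S^{d-1}$ to $\mathbb R^{m-1}$. The field is as rough as Brownian motion, so it can double the dimension $d-1$ of the sphere. At the critical value $m-1=2(d-1)$, we show that it has no zeros away from the target.

**Theorem 2.** Write the inner product of two random directions as $\sin(\pi y/2)$. The density of $y$ is proportional to $\cos^{d-2}(\pi y/2)$. In the limit, each bag after the first multiplies the second-moment integrand by at most $(1-y^2)^{-1/2}$. Euler's product for the cosine gives
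$$\cos(\pi y/2)\le(1-y^2)(1-y^2/9).$$
Hence each dimension compensates for two bags at *every* angle. The remaining factor forces two typical consistent LTFs to be nearly orthogonal.

**Theorem 3.** The second moment gives a cut only with constant probability. We show that the fluctuations in the volume of the set of cuts come almost entirely from the bag means. The resulting function of the bag means is rarely close to zero.

**Theorem 4.** The per-bag second-moment factor is a polynomial with nonnegative coefficients that does not depend on $d$. This allows a uniform comparison with its limit. Part 2 is a routine counting argument. Both proofs are in Appendix A.

## 2 Preliminaries

Let $\gamma=N(0,I_d)$ and $\sigma^2=p(1-p)$. Let $\phi$ be the standard normal density, and $\phi_\rho$ the standard bivariate normal density with correlation $\rho$. For a unit vector $w$ and $a\in(0,1)$, let
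$$H(w,a)=\{x:w\cdot x>\ell(a)\}$$
be the halfspace with normal $w$ and Gaussian measure $a$.

For unit vectors $w,w'$, write
$$t=w\cdot w'=\sin(\pi y/2),\qquad y\in[-1,1].$$
Let $\rho_a(y)$ be the correlation under $\gamma$ of $H(w,a)$ and $H(w',a)$. Put $\rho=\rho_p(y)$ and $b=\phi(\ell(p))^2/\sigma^2$. Expectation over independent uniform $w,w'$ is denoted by $\mathbb E_y$. The next three lemmas are proved in Appendix B.

**Lemma 2.1.**

- (i) $|\rho_a(y)|\le|y|$.
- (ii) $\gamma(H(w,a)\triangle H(w',a))=2a(1-a)(1-\rho_a(y))\le|w-w'|/2$.
- (iii) $b\le2/\pi$, and hence $|bt|\le|y|$. Also $|\rho-bt|\le C_p\,y^2$ for $|y|\le1/2$.

**Lemma 2.2.** Let $W(y)=(1-y^2)^{-(2d-3)/2}$. For every measurable $g\ge0$,
$$\mathbb E_y[g(y)W(y)]\le C\sqrt d\int_{-1}^1 g(y)\,\frac{e^{-dy^2/9}}{\sqrt{1-y^2}}\,dy.$$
In particular, $\mathbb E_y[|y|^jW(y)]\le C_j\,d^{-j/2}$ for $j\ge0$.

**Lemma 2.3.** A sum of independent Bernoulli variables with total variance $v>0$ takes each value with probability at most $v^{-1/2}$.

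**Empirical processes.** We use the central limit theorem for VC classes under a sequence of distributions, in the following form.

**Theorem 2.4 ([21, §2.8.3]).** Suppose $\mu_N\to\mu$ in total variation, and let $\hat\mu_N$ be the empirical measure of $N$ independent samples from $\mu_N$. Then $\sqrt N(\hat\mu_N-\mu_N)$, indexed by halfspaces, converges in distribution in the supremum norm. The limit is a centered Gaussian process with covariance $\operatorname{Cov}_\mu(H,H')$. Its paths are bounded and uniformly continuous for the pseudometric $\mu(H\triangle H')$.

Throughout, $U$ is an $(m-1)\times m$ matrix whose rows are orthonormal and orthogonal to the all-ones vector.

## 3 Second moment of the consistent LTFs

Let $m=2d-2$ and $n=m-1=2d-3$. Let $\mathbb Q$ be the law of $m$ independent bags, each of $q$ iid points from $\gamma$. Under $\mathbb Q$, the halfspace $H(w,a)$ satisfies a bag with probability
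$$\beta(a)=\binom qk a^k(1-a)^{q-k}.$$
Conditioned on this event, the bag has the law $\mathsf{Ex}(H(w,a),\gamma,q,k)$.

Choose the target $f=H(w,a)$ with $w$ uniform and, independently, $a$ of density $\beta(a)^m/Z$, where $Z=\int_0^1\beta(a)^m\,da$. Writing $dw$ for the uniform probability measure, define the random measure
$$M(dw,da)=Z^{-1}\,\mathbf 1[H(w,a)\text{ is consistent}]\,dw\,da,$$
and let $L$ be its total mass. For every bounded measurable $\Psi$,
$$\mathbb E[\Psi(\text{bags},f)]=\mathbb E_{\mathbb Q}\int\Psi(\text{bags},H)\,dM(H).\tag{1}$$
In particular, $\mathbb E_{\mathbb Q}L=1$.

**Lemma 3.1.** As $q\to\infty$, the measure $a$ of the target tends to $p$ in probability. Moreover, for every bounded continuous function $F$ of two halfspaces,
$$\mathbb E_{\mathbb Q}\iint F\,dM\,dM\ \longrightarrow\ \mathbb E_y\Big[F\big(H(w,p),H(w',p)\big)\,(1-\rho^2)^{-n/2}\Big].$$

*Proof.* Let $\beta_2=\beta_2(a,a',y)$ be the $\mathbb Q$-probability that $H=H(w,a)$ and $H'=H(w',a')$ both satisfy one bag. The left side equals
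$$\mathbb E_y\Big[Z^{-2}\iint F\,\beta_2^m\,da\,da'\Big].\tag{2}$$
We apply dominated convergence twice.

*Step 1: uniform bounds.* Lemma 2.3 and Pinsker's inequality give
$$\beta(a)=\beta(p)\,e^{-q\,\mathrm{KL}(p\|a)}\le C_p\,q^{-1/2}e^{-2q(a-p)^2}.\tag{3}$$
Put $\Delta=\max\{|a-p|,|a'-p|\}$. We claim that, for $|y|<1$,
$$\beta_2\le C_p\,q^{-1}(1-|y|)^{-1/2}e^{-q\Delta^2}.\tag{4}$$
If $\Delta>\sigma^2/2$, this follows from (3) and $\beta_2\le\min\{\beta(a),\beta(a')\}$.

Otherwise $a,a'\in[\sigma^2/2,1-\sigma^2/2]$. Given that $H$ satisfies the bag, the number of points in $H'$ is a sum of independent Bernoulli variables with variance
$$v=k\alpha(1-\alpha)+(q-k)\alpha'(1-\alpha'),$$
where $\alpha=\gamma(H'\mid H)$ and $\alpha'=\gamma(H'\mid H^c)$. Since $\alpha(1-\alpha)\ge\frac12\min\{\alpha,1-\alpha\}$,
$$v\ge c_p\,q\min_{E\in\{\emptyset,H,H^c,\mathbb R^d\}}\gamma(H'\triangle E).$$
For $E=\emptyset$ or $\mathbb R^d$, the measure is at least $\sigma^2/2$. For $E=H$, note that $\gamma(H'\triangle H(w',a))=|a-a'|\le\gamma(H'\triangle H)$. The triangle inequality and Lemma 2.1 then give
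$$2\gamma(H'\triangle H)\ge\gamma(H(w,a)\triangle H(w',a))\ge2a(1-a)(1-|y|).$$
The same argument applies to $H^c$, which equals $H(-w,1-a)$ up to a null set.

Thus $v\ge c_p\,q(1-|y|)$, and Lemma 2.3 gives $\beta_2\le C_p\,\beta(a)\,(q(1-|y|))^{-1/2}$. By symmetry this also holds with $\beta(a')$ in place of $\beta(a)$. Now (4) follows from (3).

Next, the values of $a$ for which $H(w,a)$ satisfies a given bag form an interval. Its length $I_w$ is a spacing of $q$ independent uniform variables, so it has the $\mathrm{Beta}(1,q)$ law. By Cauchy–Schwarz,
$$\iint\beta_2\,da\,da'=\mathbb E[I_wI_{w'}]\le\mathbb E[I_w^2]\le2/q^2.\tag{5}$$

*Step 2: the inner limit.* Substitute $a=p+\sigma s/\sqrt q$ and $a'=p+\sigma s'/\sqrt q$. Fix $s,s'$ and $|y|<1$. The pair $(H(x),H'(x))$ takes its four values with probabilities tending to positive limits, so the lattice local limit theorem gives
$$\sigma\sqrt q\,\beta(a)\to\phi(s),\qquad\sigma^2q\,\beta_2\to\phi_\rho(s,s').\tag{6}$$
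By (3), (4) and dominated convergence,
$$Z^{-2}\iint F\beta_2^m\,da\,da'\ \longrightarrow\ F\big(H(w,p),H(w',p)\big)\,\frac{\iint\phi_\rho^m}{(\int\phi^m)^2}.$$
Evaluating the Gaussian integrals shows that the last ratio is $(1-\rho^2)^{-(m-1)/2}$. The same substitution gives $Z\ge c_{p,m}\,q^{-(m+1)/2}$. Together with (3), this shows that $a\to p$ in probability.

*Step 3: the outer limit.* Bound $m-1$ of the factors $\beta_2$ by (4), and integrate the last using (5). This gives
$$Z^{-2}\iint\beta_2^m\,da\,da'\le C_{p,m}\,q^{m+1}\big(q^{-1}(1-|y|)^{-1/2}\big)^{m-1}q^{-2}\le C_{p,m}\,W(y).$$
By Lemma 2.2, $W$ is integrable, so we may pass to the limit in (2). ∎

By Lemma 2.1(i), the weight $(1-\rho^2)^{-n/2}$ in Lemma 3.1 is at most $W(y)$.

## 4 Proof of Theorem 1

The main ingredient is the following lemma, proved in Section 4.1.

**Lemma 4.1.** Let $\nu$ be a probability measure on $\mathbb R^d$. Let $(\psi_u)_{u\in S^{d-1}}$ be functions with
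$$|\psi_u|\le1,\qquad\|\psi_u-\psi_v\|_{L^1(\nu)}\le A|u-v|.$$
Let $X:S^{d-1}\to\mathbb R^n$ be a continuous centered Gaussian field whose coordinates are independent, each with covariance $\langle\psi_u,\psi_v\rangle_\nu$. If $n\ge2(d-1)$, then almost surely $X(u)\ne0$ for all $u$ with $\psi_u\ne0$ in $L^2(\nu)$.

*Proof (of Theorem 1).* Suppose the failure probability stays bounded away from zero along a sequence of bag sizes $q\to\infty$ and targets $f_q$. With unit normals, the offsets of the $f_q$ are bounded, because $\tau\le\mathcal D(f_q)\le1-\tau$. Since hyperplanes are null, we may pass to a subsequence along which $\mathcal D(f_q\triangle f)\to0$ for some LTF $f$. Put
$$\nu=p\,\mathcal D(\cdot\mid f=1)+(1-p)\,\mathcal D(\cdot\mid f=0),$$
and define $\nu_q$ in the same way from $f_q$. Then $\nu_q\to\nu$ in total variation, and $\sigma^2\mathcal D\le\nu\le\mathcal D/\tau$.

Work in the coordinates given by regularity. For each unit vector $u$, choose $H_u=\{u\cdot x>\theta_u\}$ with $\nu(H_u)=p$. The sets $H_v$ and $\{v\cdot x>\theta_u\}$ are nested, and their measures differ by at most $\nu(H_u\triangle\{v\cdot x>\theta_u\})$. Hence
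$$\nu(H_u\triangle H_v)\le2\nu(H_u\triangle\{v\cdot x>\theta_u\})\le(2A/\tau)|u-v|.$$
The functions $\psi_u=H_u-\mathbb E_\nu[H_u\mid f]$ therefore satisfy the hypotheses of Lemma 4.1.

If $\psi_u=0$, then $H_u$ is almost surely a function of $f$. Since it has measure $p$, it equals $f$, or possibly $1-f$ when $p=1/2$. So $\psi_u\ne0$ on the compact set
$$K=\{u:\operatorname{dist}(H_u,f)\ge\varepsilon/2\}.$$

For the bags $B_1,\dots,B_m$, define
$$V_q(H)=\Big(\frac{|B_j\cap H|-q\,\nu_q(H)}{\sqrt q}\Big)_{j\le m},\qquad X_q(H)=UV_q(H).$$
Apply Theorem 2.4 separately to the positive and negative points of each bag. It shows that $\sup_H|V_q(H)|$ is bounded in probability and that $V_q$ is asymptotically equicontinuous for $\nu(H\triangle H')$. It also shows that $u\mapsto X_q(H_u)$ converges in distribution, in the supremum norm, to the field $X$ of Lemma 4.1 with $n=m-1\ge2(d-1)$.

Now let $H$ be a consistent LTF with unit normal $u$. Every coordinate of $V_q(H)$ equals $\sqrt q\,(p-\nu_q(H))$. Consequently $X_q(H)=0$ and, uniformly over consistent $H$,
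$$\nu(H\triangle H_u)=|\nu(H)-p|=o_P(1).$$
By equicontinuity, $X_q(H_u)=o_P(1)$, again uniformly over consistent $H$.

Fix $\eta>0$. Outside an event of probability $o(1)$, a consistent $H$ with $\operatorname{dist}(H,f_q)>\varepsilon$ therefore gives $u\in K$ with $|X_q(H_u)|\le\eta$. The limit superior of the failure probability is thus at most $\Pr[\inf_K|X|\le\eta]$. By Lemma 4.1 and compactness of $K$, this tends to zero with $\eta$, a contradiction. ∎

**Remark.** The proof is unchanged if consistency is relaxed to allow counts $k\pm o(\sqrt q)$. Thus Theorem 1 also covers approximately consistent LTFs.

### 4.1 Proof of Lemma 4.1

By discarding coordinates, assume $n=2(d-1)$. Constants in this proof may depend on $d$ and the family $(\psi_u)$. Let $B(u,r)$ be the closed spherical cap $\{v:|v-u|\le r\}$, and define
$$\omega(u,r)=r^{-1/2}\sup_{v\in B(u,r)}|X(v)-X(u)|,\qquad 0<r\le1.$$
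Each coordinate of $X(u)-X(v)$ has variance at most $2A|u-v|$. For $0<\delta\le1$, the cap $B(u,r)$ has a $\delta r$-net of size at most $(C/\delta)^d$. Dudley's entropy bound [22, §8.1] therefore gives
$$\mathbb E\sup_{\substack{v,v'\in B(u,r)\\|v-v'|\le\delta r}}\frac{|X(v)-X(v')|}{\sqrt r}\le C\sqrt{\delta\log(2/\delta)}.\tag{7}$$
By Gaussian concentration, every moment of $\omega(u,r)$ is bounded uniformly in $u$ and $r$.

*Step 1: for each fixed $u$, almost surely $\liminf_j\omega(u,2^{-j})=0$.*

Fix $\eta>0$. Choose $\delta$, independent of $u$ and $r$, so that the supremum in (7) is at most $\eta/2$ with probability at least $1/2$. This event is convex and symmetric. Intersect it with the events
$$|X_i(v)-X_i(u)|\le\eta\sqrt r/(2n),$$
for $i\le n$ and $v$ in the $\delta r$-net. There are boundedly many such slabs, each with probability bounded below.

The Khatri–Šidák inequality [17] states that a symmetric convex set and a symmetric slab are nonnegatively correlated under a centered Gaussian measure. Applying it repeatedly gives $\Pr[\omega(u,r)\le\eta]\ge c_\eta$ for all $r$. Hence
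$$\Pr\big[\liminf_j\omega(u,2^{-j})\le\eta\big]\ge c_\eta>0.$$

Choose an orthonormal basis $(g_i)$ of $L^2(\nu)$ consisting of bounded functions. Realize $X$ as the continuous version of $\sum_i\xi_i\langle g_i,\psi_u\rangle$, where the $\xi_i\sim N(0,I_n)$ are independent. By the $L^1$ hypothesis, every term is Lipschitz in $u$. Removing finitely many terms therefore changes $\omega(u,r)$ by $O(\sqrt r)$. By Kolmogorov's zero-one law, the limit inferior is almost surely constant. That constant is at most $\eta$ for every $\eta>0$.

*Step 2: the range has volume zero.*

Let $K$ be a closed cap, let $\alpha:K\to[1/2,\infty)$ be a deterministic Lipschitz function, and put $Y=X/\alpha$. We show that $Y(K)\subset\mathbb R^n$ almost surely has volume zero.

Define $\omega_Y$ like $\omega$, using $Y$ and the sets $K\cap B(u,r)$. Then
$$\omega_Y(u,r)\le2\omega(u,r)+C_\alpha\sqrt r\,\sup|X|,$$
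so the moment bounds and Step 1 also hold for $\omega_Y$. Fix $\eta>0$ and set
$$N=\{u\in K:\omega_Y(u,2^{-j})\ge\eta\text{ for all }j\ge1\}.$$
This set is compact, since $\omega_Y(\cdot,r)$ is upper semicontinuous. By Step 1 and Fubini's theorem, it almost surely has surface measure zero.

Every $u\in K\setminus N$ has a radius $r_u\le1/2$ with $\omega_Y(u,r_u)<\eta$. By Vitali's covering lemma, we can select countably many such $u$ so that the caps $B(u,r_u/5)$ are disjoint and the caps $B(u,r_u)$ cover $K\setminus N$. Since $n/2=d-1$,
$$\operatorname{vol}Y(K\setminus N)\le C\sum_u(\eta\sqrt{r_u})^n=C\eta^n\sum_u r_u^{d-1}\le C\eta^n.$$

To cover $N$, fix a maximal $r$-separated set $T_r\subset K$. Let $T'_r$ consist of its points within distance $r$ of $N$. Since $N$ is compact and null, the measure of its $2r$-neighborhood tends to zero with $r$. Thus $r^{d-1}|T'_r|\to0$ almost surely. By Cauchy–Schwarz,
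$$\operatorname{vol}Y(N)\le Cr^{d-1}\sum_{u\in T'_r}\omega_Y(u,r)^n\le C\big(r^{d-1}|T'_r|\big)^{1/2}\Big(r^{d-1}\sum_{u\in T_r}\omega_Y(u,r)^{2n}\Big)^{1/2}.$$
The last factor is bounded in probability, because $|T_r|\le Cr^{-(d-1)}$. Letting $r\to0$ gives $\operatorname{vol}Y(N)=0$ almost surely. Letting $\eta\to0$ then gives $\operatorname{vol}Y(K)=0$.

*Step 3: the origin is missed.*

Fix $u_0$ with $\psi_{u_0}\neq0$, and put
$$\alpha(u)=\langle\psi_u,\psi_{u_0}\rangle/\|\psi_{u_0}\|_2^2.$$
This function is Lipschitz, and it is at least $1/2$ on a cap $K$ around $u_0$. The field $\tilde Y(u)=X(u_0)-X(u)/\alpha(u)$ is uncorrelated with $X(u_0)$, and hence independent of it.

By Step 2, $\tilde Y(K)$ almost surely has volume zero. The field $X$ vanishes somewhere on $K$ exactly when $X(u_0)\in\tilde Y(K)$. This has probability zero, since $X(u_0)$ has a density. Countably many such caps cover $\{u:\psi_u\ne0\}$. ∎

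## 5 Proof of Theorem 2

A learner can ignore bags, so assume $m=2d-2$. Draw the target as in Section 3. The estimates below do not depend on the learner, so we may fix its internal randomness and regard $h$ as a function of the bags.

*Part 1.* We may assume $\varepsilon\le\sigma^2/3$. Define
$$F(H,H')=\min\{1,\,(3-\operatorname{dist}(H,H')/\varepsilon)_+\}.$$
By the triangle inequality,
$$M\{H:\operatorname{dist}(h,H)\le\varepsilon\}^2\le\iint F\,dM\,dM.$$
By Lemma 2.1, two halfspaces of measure $p$ are at distance at least $2\sigma^2(1-|y|)$. For such halfspaces, $F$ vanishes unless $|y|\ge1-3\varepsilon/(2\sigma^2)\ge1/2$. Equation (1), Jensen's inequality, and Lemmas 3.1 and 2.2 give
$$\limsup_q\Pr[\operatorname{dist}(h,f)\le\varepsilon]^2\le C\sqrt d\,e^{-d/36}\int_{1-3\varepsilon/(2\sigma^2)}^1\frac{dy}{\sqrt{1-y^2}}\le C_p\sqrt\varepsilon.$$

*Part 2.* Let a bar denote centering in $L^2(\gamma)$. Since $\|\bar h\|_2\le1$, Cauchy–Schwarz in $L^2(\gamma\otimes\gamma)$ gives
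$$\int\operatorname{Cov}(h,H)^2\,dM=\Big\langle\bar h\otimes\bar h,\int\bar H\otimes\bar H\,dM\Big\rangle\le\Big(\iint\operatorname{Cov}(H,H')^2\,dM\,dM\Big)^{1/2}.$$
By (1) and Jensen's inequality,
$$\mathbb E[\operatorname{Cov}(h,f)^2]\le\Big(\mathbb E_{\mathbb Q}\iint\operatorname{Cov}(H,H')^2\,dM\,dM\Big)^{1/2}.\tag{8}$$
By Lemmas 3.1, 2.1 and 2.2, the right side converges to a limit that is at most $(\mathbb E_y[y^2W(y)])^{1/2}\le Cd^{-1/2}$.

Finally, write $a=\gamma(f)$ and $a_h=\gamma(h)$. Then
$$\gamma(h\ne f)=a(1-a_h)+(1-a)a_h-2\operatorname{Cov}(h,f)\ge\min\{a,1-a\}-2|\operatorname{Cov}(h,f)|.\tag{9}$$
The same lower bound holds for $1-h$, and therefore for $\operatorname{dist}(h,f)$. Taking expectations and using $a\to p$ completes the proof. ∎

## 6 Proof of Theorem 3

For part 2 it suffices to take $m=2d-2$ and $n=2d-3$. We use the notation of Section 3. A cut exists whenever $L>0$.

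Form the $m\times d$ matrix whose rows are the bag sums divided by $\sqrt q$, and multiply it on the left by $U$. Call the result $S$. Under $\mathbb Q$, this is an $n\times d$ matrix of independent standard Gaussians. Put $\kappa=b/(2(1-b))$, which is less than $1$ by Lemma 2.1(iii), and define
$$\Lambda_w(S)=(1-b)^{-n/2}e^{-\kappa|Sw|^2},\qquad\Lambda(S)=\int\Lambda_w(S)\,dw.$$
The function $\Lambda_w$ is the density, relative to the standard Gaussian law, of $n$ independent rows with law $N(0,I-bww^{\mathsf T})$. Hence $\mathbb E_{\mathbb Q}\Lambda=1$. A Gaussian integral gives
$$\mathbb E_{\mathbb Q}[\Lambda_w\Lambda_{w'}]=(1-b)^{-n}\big((1+2\kappa)^2-4\kappa^2t^2\big)^{-n/2}=(1-b^2t^2)^{-n/2}\le W(y).\tag{10}$$

**Lemma 6.1.** $\limsup_q\mathbb E_{\mathbb Q}(L-\Lambda)^2\le C_p\,d^{-1/2}$.

**Lemma 6.2.** $\mathbb Q[\Lambda<\eta]\le C\eta^{1/8}$ for all $\eta>0$.

*Proof (of Theorem 3).* For part 1, repeat the argument for Theorem 1 with $\nu_q=\nu=\gamma$ and $H_u=H(u,p)$. The points in each bag are now iid, so the limiting field corresponds to $\psi_u=H_u-p$. This function is never zero, so we may take $K=S^{d-1}$. Thus the probability that any consistent LTF exists tends to zero.

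For part 2, Lemmas 3.1 and 2.2 give $\limsup_q\mathbb E_{\mathbb Q}L^2\le C$. Since $\mathbb E_{\mathbb Q}L=1$, Cauchy–Schwarz gives $\liminf_q\mathbb Q[L>0]\ge c$. Moreover, Lemmas 6.1 and 6.2 give
$$\limsup_q\mathbb Q[L=0]\le C\eta^{1/8}+C_p\,d^{-1/2}\eta^{-2}.$$
Take $\eta=d^{-4/17}$. ∎

For $p=1/2$, part 1 also holds if the bisecting hyperplane may pass through sample points. Almost surely it contains at most $d$ of them, so the remark in Section 4 applies.

*Proof (of Lemma 6.1).* By (1), $\mathbb E_{\mathbb Q}[L\Lambda]$ is the expectation of $\Lambda(S)$ for bags generated by the random target. Condition on $(w,a)$. The bag sums are then independent and have a common mean, which $U$ cancels. As $a\to p$, the covariance of a normalized bag sum tends to
$$I-\operatorname{Cov}_\gamma\big(\mathbb E[x\mid H(w,p)]\big)=I-\phi(\ell(p))^2\Big(\frac1p+\frac1{1-p}\Big)ww^{\mathsf T}=I-bww^{\mathsf T},$$
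where the conditioning is on the label of $x$. The third moments of the summands remain bounded.

By Lyapunov's central limit theorem, $S$ converges in distribution to the law with density $\Lambda$ relative to the standard Gaussian law. Since $\Lambda$ is bounded and continuous, $\mathbb E_{\mathbb Q}[L\Lambda]\to\mathbb E_{\mathbb Q}\Lambda^2$. Lemma 3.1 and (10) now give
$$\mathbb E_{\mathbb Q}(L-\Lambda)^2\ \longrightarrow\ \mathbb E_y\big[(1-\rho^2)^{-n/2}-(1-b^2t^2)^{-n/2}\big].$$

For $|y|\le1/2$, Lemma 2.1 gives $|\rho^2-b^2t^2|\le C_p|y|^3$. By the mean value theorem, the integrand is then at most $C_p\,d\,|y|^3W(y)$. For $|y|>1/2$, it is at most $W(y)\le8|y|^3W(y)$. Apply Lemma 2.2 with $j=3$. ∎

*Proof (of Lemma 6.2).* Let $\langle\cdot\rangle_S$ denote averaging over $w$ with density $\Lambda_w(S)/\Lambda(S)$, and put $R=\langle ww^{\mathsf T}\rangle_S$. By (10) and Lemma 2.2,
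$$\mathbb E_{\mathbb Q}\Lambda^2\le C,\qquad\mathbb E_{\mathbb Q}\big[\Lambda^2\|R\|_F^2\big]\le\mathbb E_y[t^2W(y)]\le C/d.$$
Also $\mathbb E_{\mathbb Q}\|S\|_{\mathrm{op}}\le\sqrt n+\sqrt d\le3\sqrt d$. The Paley–Zygmund inequality gives $\mathbb Q[\Lambda\ge1/2]\ge c$. By Markov's inequality, for a sufficiently large absolute constant $C_1$, the set
$$\mathcal G=\{S:\Lambda(S)\ge1/2,\ \|SR\|_F\le C_1\}$$
has measure at least an absolute positive constant.

For $S\in\mathcal G$ and any matrix $T$, Jensen's inequality gives
$$\log\frac{\Lambda(S+T)}{\Lambda(S)}\ge-\kappa\big\langle2(Sw)\cdot(Tw)+|Tw|^2\big\rangle_S\ge-2C_1\|T\|_F-\|T\|_F^2\ge-C_1^2-2\|T\|_F^2.$$
Hence $\Lambda\ge c\,e^{-2D^2}$ everywhere, where $D$ is the Frobenius distance to $\mathcal G$. Gaussian concentration, in the form of [9], states that $\mathbb E_{\mathbb Q}\,e^{D^2/4}\le1/\mathbb Q(\mathcal G)$. Therefore $\mathbb E_{\mathbb Q}\Lambda^{-1/8}\le C$, and Markov's inequality proves the lemma. ∎

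## 7 Conclusion and Future work

Exactly $2d-1$ large bags are needed to learn a Gaussian LTF. This is also the first number of large Gaussian samples for which the probability of a common cut vanishes. In high dimension, one bag fewer gives a learner almost no advantage over a constant classifier.

Three questions remain open.

1. Can the threshold be approached in time polynomial in $d$? The spiked model of Section 6 suggests that spectral methods based on bag means need about $d/b^2$ bags. For balanced bags this is $\pi^2d/4\approx2.47d$.
2. How quickly does the error vanish at exactly $2d-1$ bags? Our proof gives no rate in $q$.
3. Does Theorem 1 hold for every distribution that gives hyperplanes measure zero?

## Appendix A. Proof of Theorem 4

### A.1 Part 1

For the target $H(w,p)$ with $w$ uniform, equations (1) and (8) hold with
$$M(dw)=\beta(p)^{-m}\,\mathbf 1[H(w,p)\text{ is consistent}]\,dw.$$
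Expand $g(z)=\mathbf 1[\sum_iz_i=k]/\beta(p)$ in the basis $\prod_{i\in J}\frac{z_i-p}{\sigma}$, which is orthonormal for $q$ independent $\mathrm{Bernoulli}(p)$ bits. This gives
$$\frac{\beta_2(p,p,y)}{\beta(p)^2}=\Gamma_q(\rho),\qquad\text{where }\Gamma_q(z)=\sum_J\hat g(J)^2z^{|J|}.$$
The polynomial $\Gamma_q$ does not depend on $d$. Its coefficients are nonnegative and its constant term is $1$. Its linear term vanishes, because $\mathbb E[z_i\mid\sum_jz_j=k]=p$.

We claim that, for $q\ge q_0(p,\eta)$ and all $|y|<1$,
$$\Gamma_q(\rho)\le(1-y^2)^{-1/2-\eta/4}.\tag{11}$$
By (4) and $\beta(p)\ge c_p/\sqrt q$,
$$\Gamma_q(\rho)\le C_p(1-y^2)^{-1/2}.\tag{12}$$
This proves (11) for $|y|\ge y_0$, for a suitable $y_0=y_0(p,\eta)<1$.

Every $z\in[0,1)$ equals $\rho_p(y)$ for some $y\in[0,1)$, so (6) gives $\Gamma_q(z)\to(1-z^2)^{-1/2}$. The functions $(\Gamma_q(z)-1)/z^2$ are nondecreasing on $(0,y_0]$, and their pointwise limit is uniformly continuous there. Comparing each $z$ with the next point of a fine finite grid shows that, for all large $q$ and all $z\in[0,y_0]$,
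$$\Gamma_q(z)\le(1-z^2)^{-1/2}+\eta z^2/4\le(1-z^2)^{-1/2-\eta/4}.$$
Since $\Gamma_q(\rho)\le\Gamma_q(|y|)$, this proves (11).

The hypothesis on $m$ gives $m(1/2+\eta/4)\le(2d-3)/2$, so $\Gamma_q(\rho)^m\le W(y)$. By Lemma 2.2,
$$\mathbb E_{\mathbb Q}\iint\operatorname{Cov}(H,H')^2\,dM\,dM=\sigma^4\,\mathbb E_y[\rho^2\,\Gamma_q(\rho)^m]\le C/d.$$
Equations (8) and (9) complete the proof. ∎

**Remark (Homogeneous LTFs).** For centered Gaussians, homogeneous LTFs and $p=1/2$, the exact threshold is $2d-2$, because no bag is spent on the offset. A consistent homogeneous LTF has $V_q(H)=0$, so Section 4 applies without $U$ and with $n=m$. Conversely, let $m=2d-3$. By (6) and (12), the conclusion of Lemma 3.1 holds with $n=m$ for the measure $M$ above. Section 5 then applies unchanged.

### A.2 Part 2

By discarding bags, assume $m=\lceil(2+\eta)(d+1)\rceil+1$. Then $2(d+1)\le m\le4(d+1)$. Generate the bags by first drawing $mk$ positive and $m(q-k)$ negative points, and then dealing each class uniformly among the bags.

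For an LTF $h$, let $\alpha$ and $\alpha'$ be the fractions of positive and negative sample points that it misclassifies. Both sample sizes are at least $2\sigma^2q(d+1)$, and halfspaces have VC dimension $d+1$. For VC dimension $V$ and sample size $N$, the expected uniform deviation of empirical frequencies is at most $C\sqrt{V/N}$ [6, 22]. So for $q\ge q_0(p,\varepsilon)$, with probability at least $1-\varepsilon/2$, both fractions are within $\varepsilon/2$ of the true class-conditional errors for every $h$.

Consistency implies $p\alpha=(1-p)\alpha'$. Choose $\tau=\tau(p,\varepsilon)\le\varepsilon/2$ so small that this equation leaves only three possibilities:

- both fractions are less than $\tau$;
- $p=1/2$ and both fractions exceed $1-\tau$;
- one of the fractions lies in $[\tau,1-\tau]$.

In the first two cases $\operatorname{dist}(h,f)\le\varepsilon$. It remains to exclude the third.

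Fix the points and a labeling of them with $\alpha\in[\tau,1-\tau]$; the case of $\alpha'$ is symmetric. Condition on how the negative points are dealt. Consistency then prescribes the number $a_j$ of misclassified positive points in each bag $j$, and is possible only if $\sum_ja_j=\alpha mk$. In that case its probability is
$$\frac{\prod_j\binom k{a_j}}{\binom{mk}{\alpha mk}}=\frac{\prod_j\Pr[\mathrm{Bin}(k,\alpha)=a_j]}{\Pr[\mathrm{Bin}(mk,\alpha)=\alpha mk]}\le\frac{(k\tau(1-\tau))^{-m/2}}{c/\sqrt{mk}}\le C_{p,\varepsilon}^{\,m}\,q^{-(m-1)/2}.$$
The numerator is bounded by Lemma 2.3. The denominator is the largest atom of its distribution, so its lower bound follows from Chebyshev's inequality.

By Sauer's lemma, LTFs induce at most $(emq/(d+1))^{d+1}\le(4eq)^{d+1}$ labelings of the points. Since $(m-1)/2\ge(1+\eta/2)(d+1)$, a union bound shows that the third case occurs with probability at most $(C_{p,\varepsilon}\,q^{-\eta/2})^{d+1}$. This is at most $\varepsilon/2$ for $q\ge q_0(p,\eta,\varepsilon)$. ∎

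## Appendix B. Useful Tools

*Proof (of Lemma 2.1).* Write $\ell=\ell(a)$. Plackett's identity [12] states that the derivative of $\gamma(H(w,a)\cap H(w',a))$ with respect to $t$ is $\phi_t(\ell,\ell)$. Substituting $t=\sin(\pi y/2)$ gives
$$a(1-a)\rho_a(y)=\frac14\int_0^y\exp\Big(-\frac{\ell^2}{1+\sin(\pi z/2)}\Big)\,dz.$$
The integrand is positive, nondecreasing and at most $1$.

(i) The function $\rho_a$ is convex, with $\rho_a(0)=0$ and $\rho_a(1)=1$. So $\rho_a(y)\le y$ on $[0,1]$. Monotonicity of the integrand also gives $|\rho_a(-y)|\le\rho_a(y)$ for $y\ge0$.

(ii) The equality follows from the definition of correlation. By the integral formula, the quantity is at most $(1-y)/2$. This is the angle between $w$ and $w'$ divided by $\pi$, which is at most $|w-w'|/2$.

(iii) The formula gives $\rho_p'(0)=\pi b/2$, which is at most $1$ by (i). The functions $\rho_p(y)$ and $b\sin(\pi y/2)$ are smooth on $[-1/2,1/2]$, and have the same value and derivative at zero. Apply Taylor's theorem. ∎

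*Proof (of Lemma 2.2).* The density of $y$ is $c_d\cos^{d-2}(\pi y/2)$, where
$$c_d=\frac{\sqrt\pi\,\Gamma(d/2)}{2\,\Gamma((d-1)/2)}\le C\sqrt d.$$
For $|y|\le1$, Euler's product gives
$$\cos(\pi y/2)=\prod_{j\ge1}\Big(1-\frac{y^2}{(2j-1)^2}\Big)\le(1-y^2)\,e^{-y^2/9}.$$
Raising this to the power $d-2$ and multiplying by $W(y)$ proves the first claim. For the second, split the integral at $|y|=1/2$. The inner part is bounded by a Gaussian moment, and the outer part is at most $C\sqrt d\,e^{-d/36}$. ∎

*Proof (of Lemma 2.3).* Let the Bernoulli parameters be $p_i$. For $|\theta|\le\pi$, the characteristic function of the sum has modulus
$$\prod_i\big(1-4p_i(1-p_i)\sin^2(\theta/2)\big)^{1/2}\le e^{-2v\theta^2/\pi^2}.$$
By Fourier inversion, every atom is at most $\frac1{2\pi}\int_{\mathbb R}e^{-2v\theta^2/\pi^2}\,d\theta=\sqrt{\pi/(8v)}\le v^{-1/2}$. ∎
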